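\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Locality of the additive graphical model\\ for attractive discrete data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive conditional independence defines a graph for discrete data through the zero blocks of the additive precision operator. This graph is known to match the conditional independence graph when separators have one or two nodes, a condition that excludes almost all large networks. We show that for attractive models the two graphs remain close without any condition on separators or on the decay of correlations. For the symmetric ferromagnetic Ising model on any graph of bounded degree, and at every temperature, the squared entries of the precision operator at graph distance greater than $r$ sum to $O(r^{-c})$ per node. If the graph is locally a tree, thresholding the operator recovers all but a vanishing fraction of the conditional independence graph. Parallel results hold for all attractive pairwise Markov random fields with finitely many ordered levels, outside a small set of external fields, and we characterize the graph sequences on which the two notions of independence agree asymptotically. For the Ising model, a constrained D-trace estimator achieves this recovery from $O(\log p)$ observations with no irrepresentable condition.
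\end{abstract}

\section{Introduction}\label{s1}

Graphical models describe the dependence within a random vector $X=(X^1,\cdots,X^p)^\top$ by a graph $\G=\{\V,\Ed\}$ on $\V=\{1,\cdots,p\}$. In a Markov random field (MRF), a missing edge stands for conditional independence (CI) of two variables given all the others. \cite{li2014} replaced this relation by additive conditional independence (ACI), in which conditioning gives way to projection on sums of univariate functions. \cite{tao2021} developed the resulting model for discrete data. Its edges are the nonzero blocks of the discrete additive precision operator (DAPO), which for binary data is the inverse correlation matrix. The DAPO depends only on pairwise marginals and can be estimated by a convex program.

The interpretation of this model rests on one question: what does the DAPO say about the CI graph? The existing answers require very small separators. \cite{loh2013} proved that the inverse covariance matrix of the indicator variables is supported on $\G$ when $\G$ consists of cliques glued at single nodes. For the symmetric Ising model, \cite{tao2021} proved that CI implies ACI across a separator with at most two nodes, and obtained global equivalence for graphs of degree at most two. They also showed that a separator with three nodes can produce an additive edge where there is no CI edge. In a lattice or a random regular graph, almost no pair of nodes has a separator with two nodes, so these results give no information there.

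The same question has a long history in statistical physics, where the off-diagonal part of the inverse covariance matrix is, up to sign, the direct correlation function. \cite{oz1914} postulated that it keeps a short range even when the correlations do not; see \cite{civ2003} for the rigorous theory on the lattice above the critical temperature. The Bethe approximation to the inverse Ising problem \citep{nguyen2012,ricci2012} treats a sparse graph as if the formula for trees applied to it. When correlations decay fast enough, locality of the inverse follows from matrix analysis \citep{demko1984}. At and below the critical temperature this argument is unavailable, since the covariance matrix can have eigenvalues of order $p$. The local limit theorems of \cite{mms2012} and \cite{basak2017} do cover low temperatures on graphs that are locally trees. However, they describe the law of a bounded neighborhood, whereas an entry of the DAPO involves a regression on all $p$ variables.

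In this paper we answer the question for attractive models, a class whose statistical role is discussed by \cite{luz2021}. For the symmetric ferromagnetic Ising model we prove that the DAPO is local on every graph of bounded degree and at every temperature, with a polynomial rate that does not depend on $p$. When short cycles are rare, the DAPO concentrates on the edges of $\G$ and is bounded away from zero there. To our knowledge, neither statement was available at all temperatures. The bounds are averages over the nodes. We show that averaging is unavoidable in the first statement and that its rate cannot be faster than polynomial, but our exponents are small and we do not determine the best ones.

The main idea is to compare the model with an independent copy placed in a weak external field. This comparison shows that long range dependence occupies only a small fraction of the dimensions of the additive function space. On the remaining dimensions the covariance operator is close to a local operator of moderate norm, which can be inverted locally. The comparison rests on an estimate for the effect of a weak field, which we obtain by adapting the arguments of \cite{akn1987} and \cite{hutchcroft2020,hutchcroft2023}. The coupling of the two copies comes from \cite{lebowitz1977} and \cite{cmr1998}.

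Section \ref{s2} introduces the models and a measure of the difference between ACI and CI. Section \ref{s3} treats the Ising model and Section \ref{s4} treats general attractive models. Section \ref{s5} studies estimation. The proofs are collected in the supplementary material that follows Section \ref{s5}.

\section{Attractive models and their additive graphs}\label{s2}

We describe the models in Subsection 2.1, and the operator to be studied in Subsection 2.2.

\subsection{Attractive Markov random fields}

Throughout, $\G$ has maximum degree at most $\Delta$, where $\Delta\geqslant2$. Let $\dist$ be the graph distance, let $B(A,r)$ be the set of nodes within distance $r$ of a node or set $A$, and let $\Nb_i=B(i,1)$.

\begin{definition}
A random vector $X\in\{0,\cdots,m\}^p$ follows an attractive model on $\G$ if its probability mass function is
\begin{equation}\label{attractive}
f(x)\propto\exp\Big(\sum_{i\in\V}\psi_i(x^i)+\sum_{ij\in\Ed}\psi_{ij}(x^i,x^j)\Big),
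\end{equation}
where each $\psi_{ij}$ is supermodular and all potentials are bounded by $b$ in absolute value.
\end{definition}

This class contains the ferromagnetic Ising models with arbitrary external fields. The symmetric ferromagnetic Ising model is the distribution on $\{-1,1\}^p$ given by
\begin{equation}\label{ising}
f(x)\propto\exp\Big(\sum_{ij\in\Ed}\beta_{ij}x^ix^j\Big),\qquad 0<a\leqslant\beta_{ij}\leqslant b .
\end{equation}
Its CI graph is $\G$. The numbers $a$ and $b$ are arbitrary, so the temperature is unrestricted. The letters $C$ and $c$ denote positive constants that depend only on $(\Delta,b,m)$ under \eqref{attractive} and only on $(\Delta,a,b)$ under \eqref{ising}. They may change from line to line.

\subsection{Discrete additive precision operator}

Let $\mathscr{A}_{X^i}$ be the space of centered functions of $X^i$ with the $L^2$ inner product. The DAPO $\Theta_{XX}=\{\Theta_{X^iX^j}\}$ is the inverse of the covariance operator on $\bigoplus_i\mathscr{A}_{X^i}$. The variables $X^i$ and $X^j$ are additively conditionally independent given the rest if and only if $\Theta_{X^iX^j}=0$ \citep[Theorem 1]{tao2021}.

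We use the following coordinates. Let $Y_i=(\one\{X^i\geqslant l\})_{l=1}^m$ under \eqref{attractive}, and let $Y_i=X^i$ for variables with values $\pm1$. Let $\Sigma$ be the covariance matrix of $Y=(Y_1,\cdots,Y_p)$ and let $\Theta=\Sigma^{-1}$, with blocks $\Sigma_{ij}$ and $\Theta_{ij}$. Then
\[
\|\Theta_{X^iX^j}\|_{\mathrm{HS}}=\|\Sigma_{ii}^{1/2}\Theta_{ij}\Sigma_{jj}^{1/2}\|_\Fr .
\]
This is comparable to $\|\Theta_{ij}\|_\Fr$, and it equals $|\Theta_{ij}|$ under \eqref{ising}.

\begin{definition}
For an integer $r\geqslant1$, the tail of the DAPO beyond distance $r$ is
\[
D(r)=\frac1p\sum_{i,j:\ \dist(i,j)>r}\|\Theta_{X^iX^j}\|_{\mathrm{HS}}^2 .
\]
\end{definition}

Thus $D(1)$ is the weight, per node, of the additive edges that are not edges of $\G$. It is a sum over about $p^2$ pairs divided only by $p$, so a bound on it also controls the combined effect of many small entries.

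A \emph{block graph} is a graph in which the nodes of every cycle form a clique. These are the graphs covered by the theorem of \cite{loh2013} quoted above, and they include trees. Let $\kappa(r)$ be the fraction of nodes $i$ for which $B(i,r)$ does not induce a block graph. Let $\kappa_0(r)\geqslant\kappa(r)$ be the fraction for which it does not induce a tree.

\section{Relation between ACI and CI under the Ising model}\label{s3}

Our first theorem makes no assumption on the graph beyond the bound on its degree.

\begin{theorem}\label{local}
Suppose $X$ follows the symmetric ferromagnetic Ising model \eqref{ising}. Then, for all $r\geqslant1$,
\[
D(r)\leqslant C\,r^{-1/900}.
\]
\end{theorem}

Hence almost all the weight of the additive graph lies on pairs that are close in the CI graph. This holds at a critical point, and it holds in an ordered phase where every entry of $\Sigma$ is bounded away from zero. If the model is invariant under a group acting transitively on $\V$, as on a torus, the bound applies to each row of $\Theta$. In general it does not, as the next example shows.

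\begin{example}\label{grids}
Take three disjoint square grids with side length $r$ and coupling $b$. Join a new node $x$ to one corner of each grid, and a new node $y$ to the three opposite corners, with coupling $a$. If $b$ is large and $a$ is small, then $|\Theta_{xy}|\geqslant c$ for all $r$, although $\dist(x,y)>r$. In particular $D(r)\geqslant c\,r^{-2}$ for this graph, so no rate faster than polynomial is possible in Theorem \ref{local}. \hfill$\square$
\end{example}

When the graph has few short cycles, the distance $r$ can be reduced to one.

\begin{theorem}\label{tree}
Suppose $X$ follows the symmetric ferromagnetic Ising model \eqref{ising}. Then, for all $r\geqslant1$,
\begin{enumerate}[label=(\arabic*)]
\item $D(1)\leqslant C\big(r^{-c}+\kappa(r)\big)$,
\item $\displaystyle\frac1p\sum_{ij\in\Ed}\Big(\Theta_{ij}+\tfrac12\sinh2\beta_{ij}\Big)_+^2\leqslant C\big(r^{-c}+\kappa_0(r)\big)$, where $t_+=\max(t,0)$.
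\end{enumerate}
\end{theorem}

The first statement limits the spurious additive edges, and the second limits the true edges that the additive graph can miss. Since $\frac12\sinh2\beta_{ij}\geqslant a$, they give the following result.

\begin{corollary}\label{threshold}
Under \eqref{ising}, let $\Ed_a=\{ij:\Theta_{ij}<-a/2\}$. Then the symmetric difference of $\Ed_a$ and $\Ed$ satisfies $|\Ed_a\triangle\Ed|\leqslant C(r^{-c}+\kappa_0(r))\,p$.
\end{corollary}

For a random $\Delta$-regular graph we may take $r$ to be a small multiple of $\log p$. With probability tending to one, the thresholded additive graph and the CI graph then differ in $O(p(\log p)^{-c})$ edges, simultaneously for all couplings in $[a,b]$.

Both theorems use the fact that a weak field has little effect on the products $X^iX^j$ along edges, even though it can change the means by a constant. Let $E_h$ denote expectation after the term $h\sum_ix^i$ is added to the exponent in \eqref{ising}, and put
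\[
\delta_h(e)=E_h(X^iX^j)-E_0(X^iX^j),\qquad e=ij\in\Ed .
\]
This is nonnegative by Griffiths' inequality.

\begin{proposition}\label{energy}
For $0<h\leqslant1$, we have $\sum_{e\in\Ed}\delta_h(e)\leqslant C\,h^{1/12}p$.
\end{proposition}

Related continuity statements for infinite transitive graphs are due to \cite{raoufi2020} and \cite{hutchcroft2023}. We need a version that is uniform over finite graphs, and we give a complete proof of it.

\section{Relation between ACI and CI under attractive models}\label{s4}

For the general model \eqref{attractive}, all covariances are nonnegative. Define
\[
\chi_i=\sum_{j\in\V}\cov(X^i,X^j),\qquad \chi=\frac1p\sum_{i\in\V}\chi_i=\frac1p\var\Big(\sum_{i\in\V}X^i\Big).
\]

\begin{theorem}\label{general}
Suppose $X$ follows an attractive model on $\G$. Then, for all $r\geqslant1$,
\begin{enumerate}[label=(\arabic*)]
\item $D(r)\leqslant C\chi\,r^{-1/14}$,
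\item $D(1)\leqslant C\big(\chi/r+\kappa(r)\big)$. More precisely, whenever $B(i,r)$ induces a block graph,
\[
\sum_{j\notin\Nb_i}\|\Theta_{X^iX^j}\|_{\mathrm{HS}}^2\leqslant\frac Cr\sum_{j\in\Nb_i}\chi_j .
\]
\end{enumerate}
\end{theorem}

For a ferromagnetic Ising model whose fields are all at least $h>0$, the inequality of \cite{ghs1970} gives $\chi_j\leqslant1/h$, so the last bound is uniform over the nodes to which it applies. In general $\chi$ is bounded for most values of the external field. To see this, add $h\sum_ix^i$ to the exponent in \eqref{attractive}. The derivative of $p^{-1}\sum_iEX^i$ in $h$ is $\chi$, so the integral of $\chi$ over $h$ is at most $m$. Writing $D_h$ for the tail of the DAPO in the tilted model, we obtain the next result.

\begin{corollary}\label{generic}
For every attractive model on $\G$ and all $r\geqslant1$,
\[
\int_{-1}^1D_h(r)\,dh\leqslant C\,r^{-1/14},\qquad \int_{-1}^1D_h(1)\,dh\leqslant C\big(1/r+\kappa(r)\big).
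\]
\end{corollary}

The results of Section \ref{s3} do not follow from this corollary. The symmetric Ising model in its ordered phase lies at one of the exceptional fields, where $\chi$ has order $p$.

The condition on the graph in Theorem \ref{general} is also necessary, which gives an asymptotic counterpart of the theorem of \cite{loh2013} together with its converse.

\begin{corollary}\label{iff}
For a sequence of graphs with maximum degree at most $\Delta$, the following statements are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $\kappa(r)\to0$ for every fixed $r$.
\item $D(1)\to0$ for every sequence of attractive models on these graphs in which $m$, $b$ and $\chi$ are bounded.
\end{enumerate}
\end{corollary}

\section{Estimation and asymptotic properties}\label{s5}

The consistency theorem of \cite{tao2021} assumes that the DAPO is exactly sparse and satisfies an irrepresentable condition. In our setting it need not be exactly sparse, so we use a constrained form of the D-trace loss of \cite{zhang2014}, applied to each row. Let $\hat\Sigma$ be the average of $XX^\top$ over $n$ independent observations from \eqref{ising}. Given an integer $r\geqslant1$, let the $i$-th row of $\hat\Theta$ be any solution of
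\begin{equation}\label{estimator}
\min_{\|\theta\|_1\leqslant r}\Big\{\frac12\theta^\top\hat\Sigma\theta-\theta_i\Big\},
\end{equation}
and let $\hat\Ed=\{ij:i<j,\ \hat\Theta_{ij}<-a/2\}$.

\begin{theorem}\label{estimation}
Suppose $X$ follows the symmetric ferromagnetic Ising model \eqref{ising}. With probability at least $1-1/p$,
\begin{enumerate}[label=(\arabic*)]
\item $p^{-1}\|\hat\Theta-\Theta\|_\Fr^2\leqslant C\big(r^{-c}+\kappa(r)+r^2\sqrt{\log(p)/n}\big)$,
\item $p^{-1}|\hat\Ed\triangle\Ed|\leqslant C\big(r^{-c}+\kappa_0(r)+r^2\sqrt{\log(p)/n}\big)$.
\end{enumerate}
\end{theorem}

On graphs that are locally trees, the estimator therefore makes at most $\varepsilon p$ errors from $O_\varepsilon(\log p)$ observations, at any temperature. It uses the data only through their second moments. Exact recovery is possible on all graphs of bounded degree by methods that use the full samples \citep{bresler2015} or moments of higher order \citep{jayakumar2026}. On the other hand, \cite{bento2009} showed that several simple methods, including thresholding of the correlations, can fail at low temperature. Theorem \ref{estimation} shows that, for approximate recovery on these graphs, the additive model has no such limit on the temperature.

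\appendix
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Preliminary lemmas}\label{prelim}

We use the following classical facts.
\begin{itemize}
\item \emph{Association} \citep{fkg1971,karlin1980}. In an attractive model, and in each of its conditional laws given some of the nodes, increasing functions have nonnegative covariance. These conditional laws increase stochastically with the values conditioned on and with the field.
\item \emph{Griffiths' inequalities} \citep{kelly1968}. In an Ising model with nonnegative couplings and fields, products of spins have nonnegative means and covariances. Their means therefore increase with the couplings and the fields.
\item \emph{The GHS inequality} \citep{ghs1970}. In such a model, $EX^i$ is concave along any nonnegative direction in the fields. In particular $\sum_j\cov_h(X^i,X^j)\leqslant E_h(X^i)/h$.
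\end{itemize}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. A block matrix has \emph{range} $k$ if its $(i,j)$-th block vanishes whenever $\dist(i,j)>k$.

\begin{lemma}\label{lower}
There is a constant $c_0\in(0,1)$ such that, for any $B\subseteq\V$, the conditional covariance matrix of $Y_B$ given $X^{\V\setminus B}$ has all eigenvalues at least $c_0$. This remains true after a field $h\in[0,1]$ is added.
\end{lemma}

\begin{proof}
Partition $B$ into $\Delta+1$ sets, none containing an edge. For a given vector $v$, one of these sets, say $I$, has $\|v_I\|^2\geqslant\|v\|^2/(\Delta+1)$. Given all nodes outside $I$, the variables in $I$ are independent and take each value with probability at least $c$. The conditional variance of $v^\top Y_B$ is then at least $c\|v_I\|^2$.
\end{proof}

In particular $\|\Theta\|\leqslant1/c_0$. Each node therefore contributes at most $C$ to the sums that we have to bound, and all the theorems need only be proved for large $r$. For a random variable $g$, let
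\[
Tg=\Theta\cov(Y,g),\qquad Pg=(Tg)^\top(Y-EY).
\]
Thus $P$ is the orthogonal projection on the additive functions and $T$ gives its coefficients. We have
\begin{equation}\label{coef}
T(v^\top Y)=v,\qquad \|Tg\|^2\leqslant c_0^{-1}E(Pg)^2\leqslant c_0^{-1}\var(g).
\end{equation}

The next lemma extends the polynomial approximation argument of \cite{demko1984} to allow an error of low rank.

\begin{lemma}\label{inverse}
Let $0<\varepsilon\leqslant1$ and $M\geqslant1$. Suppose $F$ has range $k$, $\|F\|\leqslant M$, and
\[
F\Theta=I+L+W,\qquad \rank L\leqslant C\varepsilon p,\qquad \|W\|_\Fr^2\leqslant C\varepsilon p .
\]
Then $D(r)\leqslant C\sqrt\varepsilon$ for $r\geqslant5kM^2/\varepsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the span of the left singular vectors of $F$ with singular values below $c_0/2$. If $y\in\mathcal Y$ is a unit vector with $y^\top L=0$, then $\|y^\top W\|=\|y^\top F\Theta-y^\top\|\geqslant1/2$. Hence $\dim\mathcal Y\leqslant\rank L+4\|W\|_\Fr^2\leqslant C\varepsilon p$.

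Put $\lambda=\sqrt\varepsilon$, $S=(F^\top F+\lambda I)^{-1}$ and $R=SF^\top$. Then $\|R\|\leqslant\lambda^{-1/2}$, and
\[
\|\lambda S\|_\Fr^2\leqslant\dim\mathcal Y+C\lambda^2p\leqslant C\varepsilon p .
\]
From $\Theta=RF\Theta+\lambda S\Theta$ we get $\Theta-R=RL+RW+\lambda S\Theta$. The first term vanishes on $\ker L$. On the orthogonal complement of $\ker L$, which has dimension $\rank L$, we use $\|\Theta-R\|\leqslant C\lambda^{-1/2}$. Therefore
\[
\|\Theta-R\|_\Fr^2\leqslant C\lambda^{-1}\rank L+2\lambda^{-1}\|W\|_\Fr^2+C\|\lambda S\|_\Fr^2\leqslant C\sqrt\varepsilon\,p .
\]
Finally, let $\alpha=1/(M^2+1)$, $U=I-\alpha(F^\top F+\lambda I)$ and $J=\lceil1/(\alpha\varepsilon)\rceil$. The matrix $R_J=\alpha\sum_{j=0}^{J-1}U^jF^\top$ has range $(2J-1)k\leqslant5kM^2/\varepsilon$, and
\[
\|R-R_J\|=\|U^JR\|\leqslant e^{-1/\lambda}\lambda^{-1/2}\leqslant\lambda^{1/2}.
\]
Thus $\|\Theta-R_J\|_\Fr^2\leqslant C\sqrt\varepsilon\,p$, which proves the lemma.
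\end{proof}

The first part of the following lemma is the result of \cite{loh2013}, applied to a conditional law.

\begin{lemma}\label{block}
Suppose $B\supseteq\Nb_i$ induces a block graph. Let $\Sigma^B$ be the conditional covariance matrix of $Y_B$ given $X^{\V\setminus B}$, and let $H=(\Sigma^B)^{-1}$.
\begin{enumerate}[label=(\arabic*)]
\item The $i$-th block row of $H$ is supported on $\Nb_i$, and it is the $i$-th block row of the inverse of $\Sigma^B_{\Nb_i\Nb_i}$. If $B$ induces a tree and $ij\in\Ed$, then $H_{ij}$ is the off-diagonal block of the inverse of $\Sigma^B_{\{i,j\}\{i,j\}}$.
\item Let $g_i=\sum_{j\in\Nb_i}H_{ij}\{Y_j-E(Y_j\mid X^{\V\setminus B})\}$. Then $Pg_i=\sum_{j\in\V}\Theta_{ij}(Y_j-EY_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a node $w$ separates the remaining nodes into sets $A$ and $A'$. Every function of $X^w$ is affine in $Y_w$, so the linear residuals of $Y_A$ and $Y_{A'}$ on $Y_w$ are uncorrelated. The inverse covariance matrix is then the sum of those of $Y_{A\cup\{w\}}$ and $Y_{A'\cup\{w\}}$ minus that of $Y_w$, each padded with zeros. Repeating this at all cut nodes expresses $H$ as a sum of terms supported on cliques. This gives the support of $H$ and the statement for trees. Restricting the $i$-th block row of $H\Sigma^B=I$ to the columns in $\Nb_i$ completes (1).

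For (2), $g_i$ has conditional mean zero, so it is uncorrelated with the variables outside $B$. For $j\in B$, its conditional covariance with $Y_j$ is $(H\Sigma^B)_{ij}$. Hence $\cov(g_i,Y)$ is the $i$-th block row of the identity.
\end{proof}

\section{Proof of Proposition \ref{energy}}

Fix a field $s\in(0,1]$. We bound the derivative of $\sum_{uv\in\Ed}E_s(X^uX^v)$ using random currents \citep{ghs1970,aizenman1982}.

Add a ghost node, joined to every node by an edge with coupling $s$. A current $\mathbf n$ assigns a nonnegative integer to each edge of the enlarged graph and has weight $w(\mathbf n)=\prod_e\beta_e^{\mathbf n_e}/\mathbf n_e!$. Its source set $\partial\mathbf n$ consists of the nodes of $\V$ at which the total current is odd. For a pair of currents, call an edge open if $\mathbf n_1+\mathbf n_2$ is positive on it. Let $\mathcal C_v$ be the cluster of $v$ formed by the open edges of $\Ed$. Call a cluster, and each of its nodes, \emph{rooted} if it meets an open ghost edge. For a function $\Phi$ of the open edges, put
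\[
\mathbb W_A[\Phi]=\Big(\sum_{\partial\mathbf n=\varnothing}w(\mathbf n)\Big)^{-2}\sum_{\partial\mathbf n_1=A,\ \partial\mathbf n_2=\varnothing}w(\mathbf n_1)w(\mathbf n_2)\,\Phi ,
\]
where repeated nodes in $A$ cancel in pairs. For $A=\varnothing$ this is a probability measure $\mathbb P$, with expectation $\mathbb E$. The switching lemma gives
\begin{equation}\label{switch}
(E_sX^u)^2=\mathbb P(u\text{ rooted}),\qquad
\cov_s\Big(\prod_{v\in A}X^v,X^x\Big)=\mathbb W_{A\triangle\{x\}}[x\text{ not rooted}].
\end{equation}
These identities also hold on $\V\setminus S$ for any set $S$. Let $\mu_u^S$ be the mean of $X^u$ in the model on $\V\setminus S$, with $\mu_u^S=0$ for $u\in S$. Once a cluster is specified to be $S$, the edges from $S$ to $\V\setminus S$ carry no current, and the sum defining $\mathbb W_A$ factors into a part on $S$ and a part on $\V\setminus S$.

\medskip\noindent\emph{Step 1: reduction to two rooted clusters.} For $e=uv\in\Ed$, let $\mathcal A_e$ be the event that $u$ and $v$ are rooted and $\mathcal C_u\neq\mathcal C_v$. We claim that
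\begin{equation}\label{derivative}
\sum_x\cov_s(X^uX^v,X^x)\leqslant2s^{-1}\,\mathbb P(\mathcal A_e)^{1/4}.
\end{equation}
A cluster that is not rooted contains an even number of sources. So in $\mathbb W_{uvx}[x\text{ not rooted}]$ the cluster of $x$ contains exactly one of $u$ and $v$. By symmetry it suffices to treat the case in which it contains $v$. Factoring over $\mathcal C_v$, this case contributes
\[
t=\sum_x\mathbb W_{vx}\big[\one\{v\text{ not rooted}\}\,\mu_u^{\mathcal C_v}\big].
\]
By \eqref{switch} and the GHS inequality, $\sum_x\mathbb W_{vx}[v\text{ not rooted}]\leqslant1/s$. The Cauchy--Schwarz inequality and the first identity in \eqref{switch}, applied on $\V\setminus\mathcal C_v$, then give
\[
t^2\leqslant s^{-1}\sum_x\mathbb W_{vx}[v\text{ not rooted},\ u\text{ rooted}].
\]
On this event neither $v$ nor $x$ lies in $\mathcal C_u$. Factor over $\mathcal C_u$, and apply the second identity in \eqref{switch} and the GHS inequality on $\V\setminus\mathcal C_u$. The last sum is at most
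\[
s^{-1}\mathbb E\big[\one\{u\text{ rooted}\}\,\mu_v^{\mathcal C_u}\big]
\leqslant s^{-1}\mathbb E\big[\one\{u\text{ rooted}\}\,(\mu_v^{\mathcal C_u})^2\big]^{1/2}
=s^{-1}\mathbb P(\mathcal A_e)^{1/2}.
\]
This proves \eqref{derivative}.

\medskip\noindent\emph{Step 2: distinct large clusters rarely touch.} This step is the argument of \cite{akn1987}, in the form given by \cite{hutchcroft2020}. Condition on the parities of $\mathbf n_1$ and $\mathbf n_2$ on all edges. The indicators $\omega_e$ of the open edges of $\Ed$ are then independent. Their means $q_e$ equal $1$ if one of the currents is odd on $e$, and $\tanh^2\beta_e$ otherwise.

Let $k\geqslant1$. For a cluster $S$ put $\phi(S)=1-e^{-|S|/k}$ and $M(S)=\sum_e(q_e-\omega_e)$, where the sum is over the edges of $\Ed$ that meet $S$. Let $\Phi_e$ be the sum of $\phi(S)$ over the clusters that meet $e$. For disjoint sets, $\phi(S)+\phi(S')-\phi(S\cup S')=\phi(S)\phi(S')$. Conditioning on all edges other than $e=uv$, we therefore find
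\[
\mathbb E[(q_e-\omega_e)\Phi_e]=\mathbb E\big[q_e\,\phi(\mathcal C_u)\phi(\mathcal C_v)\one\{\mathcal C_u\neq\mathcal C_v\}\big].
\]
The sum of the left side over $e$ is $\sum_x\mathbb E[\phi(\mathcal C_x)M(\mathcal C_x)/|\mathcal C_x|]$.

Reveal the edges meeting $\mathcal C_x$ one at a time, starting from $x$. Then $M(\mathcal C_x)$ is the final value of a martingale $M_j$ with increments at most one in absolute value, stopped after at most $\Delta|\mathcal C_x|$ steps. Doob's inequality gives $\mathbb E\max_{j\leqslant J}|M_j|\leqslant2\sqrt J$. Also $\phi(S)/|S|\leqslant\min(1/k,1/|S|)$. Splitting according to the least $l\geqslant0$ with $|\mathcal C_x|\leqslant2^lk$, each term of the sum over $x$ is at most
\[
\sum_{l\geqslant0}2^{1-l}k^{-1}\cdot2\sqrt{\Delta2^lk}\leqslant Ck^{-1/2}.
\]
Since $q_e\geqslant\tanh^2a$, we conclude that
\begin{equation}\label{twoarm}
\sum_{uv\in\Ed}\mathbb P\big(\mathcal C_u\neq\mathcal C_v,\ |\mathcal C_u|\geqslant k,\ |\mathcal C_v|\geqslant k\big)\leqslant Ck^{-1/2}p .
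\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} Each current has mean $sE_sX^i\leqslant s$ on the ghost edge at $i$. So the expected number of rooted clusters is at most $2sp$, and the expected number of edges that meet a rooted cluster with fewer than $k$ nodes is at most $2\Delta ksp$. With $k=s^{-2/3}$, this and \eqref{twoarm} give $\sum_e\mathbb P(\mathcal A_e)\leqslant Cs^{1/3}p$. By \eqref{derivative} and H\"older's inequality,
\[
\frac d{ds}\sum_{uv\in\Ed}E_s(X^uX^v)\leqslant Cs^{-11/12}p .
\]
Integrating over $0<s\leqslant h$ proves the proposition. \qed

\section{Proof of Theorem \ref{local}}\label{prooflocal}

Fix a large integer $N$, and set
\[
h=N^{-144},\qquad k=N^{145},\qquad \mu_i=E_hX^i,\qquad \delta(e)=\delta_h(e).
\]
Proposition \ref{energy} gives $\sum_e\delta(e)\leqslant CN^{-12}p$.

\subsection{Coupling with the model in a field}

Let $X$ follow \eqref{ising}, let $\tilde X$ be an independent sample from the model with field $h$, and put $\tau_i=X^i\tilde X^i$. Given $\tau$, the vector $\tilde X$ follows an Ising model with field $h$ and couplings $\beta_{ij}(1+\tau_i\tau_j)\geqslant0$. We use its cluster representation \citep{es1988}.

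Given $(X,\tilde X)$, independently place a bond with probability $1-e^{-4\beta_{ij}}$ on each edge with $\tau_i=\tau_j$ and $\tilde X^i=\tilde X^j$, and a mark with probability $1-e^{-2h}$ on each node with $\tilde X^i=1$. Let $K_i$ be the cluster of $i$ formed by the bonds. Given $\tau$, the bonds and the marks, $\tilde X$ equals $1$ on the marked clusters and takes independent uniform signs on the others. Consequently, for $e=xy$,
\begin{equation}\label{marked}
\begin{aligned}
\mu_i&=\Pr(K_i\text{ is marked}),\\
\delta(e)&=E\big[|\tau_x-\tau_y|\tilde X^x\tilde X^y\big]=2\Pr(\tau_x\neq\tau_y,\ K_x\text{ and }K_y\text{ are marked}).
\end{aligned}
\end{equation}
Call a cluster \emph{free} if it is unmarked and has at most $k$ nodes. An unmarked cluster has sign $1$ with probability $1/2$, and a cluster $K$ with sign $1$ receives no mark with probability $e^{-2h|K|}$. Hence
\begin{equation}\label{large}
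\Pr(K_i\text{ is neither marked nor free})\leqslant2e^{-2hk}=2e^{-2N}.
\end{equation}
Let $Q_{xz}=\Pr(K_x\text{ is free and contains }z)$. The matrix $Q$ is symmetric, has range $k$, and has row sums at most $k$.

The next lemma approximates certain linear functions by functions whose correlations with all the variables are dominated by $Q$.

\begin{lemma}\label{innovation}
For each node $x$ and each oriented edge $e=xy$, there are functions $f_x$ and $f_{xy}$ of $X$ such that, for all $z\in\V$,
\begin{align*}
E(X^x-f_x)^2&\leqslant\mu_x+2e^{-2N}, & |E(f_xX^z)|&\leqslant Q_{xz},\\
E(\mu_yX^x-\mu_xX^y-f_{xy})^2&\leqslant2\delta(e)+16e^{-2N}, & |E(f_{xy}X^z)|&\leqslant2Q_{xz}+2Q_{yz}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Psi=X^x\tilde X^y-X^y\tilde X^x=(\tau_x-\tau_y)\tilde X^x\tilde X^y$. By independence, $E(\Psi\mid X)=\mu_yX^x-\mu_xX^y$. Define
\[
f_x=E\big[X^x\one\{K_x\text{ is free}\}\mid X\big],\qquad
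f_{xy}=E\big[\Psi\one\{K_x\text{ or }K_y\text{ is free}\}\mid X\big].
\]
The two bounds on the left follow from Jensen's inequality, \eqref{marked} and \eqref{large}. For those on the right, write $X^z=\tau_z\tilde X^z$ and condition on $\tau$, the bonds and the marks. If $\Psi\neq0$, then $K_x\neq K_y$. If one of these two clusters is free and does not contain $z$, its uniform sign makes the conditional mean of $\Psi X^z$ zero. In the same way, the conditional mean of $X^xX^z$ is zero when $K_x$ is free and does not contain $z$.
\end{proof}

\subsection{Partition into cells}

Consider the connected components of $\{i:\mu_i\geqslant N^{-2}\}$. A component with at least $N$ nodes can be divided into connected sets, called \emph{cells}, each having between $N$ and $(\Delta+1)N$ nodes. To do so, take a rooted spanning tree, repeatedly remove a lowest subtree with at least $N$ nodes, and attach the final remainder to an adjacent piece.

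Call the nodes that belong to no cell \emph{faint}. They satisfy
\begin{equation}\label{faint}
\mu_i\leqslant C/N .
\end{equation}
Indeed, suppose $i$ lies in a component with fewer than $N$ nodes. If $K_i$ is marked, then either that component contains a mark or one of its outer neighbors lies in a marked cluster. So $\mu_i\leqslant2hN+\Delta N\cdot N^{-2}$.

Call a cell \emph{good} if the sum of $\delta(e)$ over the edges meeting it is at most $N^{-10}$, and \emph{bad} otherwise. There are at most $CN^{-2}p$ bad cells, and together they contain at most $Cp/N$ nodes.

\subsection{Completion of the proof}

We assign to each node $i$ a vector $v_i\in\mathbb R^p$ and a function $\varphi_i$ of $X$. If $i$ is faint, let $v_i^\top X=X^i$ and $\varphi_i=f_i$. If $i$ is in a bad cell, let $v_i=0$ and $\varphi_i=0$. In each good cell $Z$, fix a node $o$. For $i\in Z$, choose a simple path from $i$ to $o$ within $Z$, and let
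\[
v_i^\top X=X^i-\frac{\mu_i}{\mu_o}X^o=\sum_{xy}\frac{\mu_i}{\mu_x\mu_y}(\mu_yX^x-\mu_xX^y),\qquad
\varphi_i=\sum_{xy}\frac{\mu_i}{\mu_x\mu_y}f_{xy},
\]
where the sums run over the oriented edges of the path. There are at most $CN$ terms, and their coefficients are at most $N^4$. By Lemma \ref{innovation} and the Cauchy--Schwarz inequality,
\[
E(v_i^\top X-\varphi_i)^2\leqslant CN^9(N^{-10}+Ne^{-2N})\leqslant C/N .
\]
By \eqref{faint}, the bound $C/N$ also holds at faint nodes.

Let $A$ be the matrix with rows $v_i^\top$, and let $F_{iz}=E(\varphi_iX^z)$. The $i$-th row of $F\Theta$ is $(T\varphi_i)^\top$. So \eqref{coef} gives
\[
F\Theta=I+(A-I)+W,\qquad \|W\|_\Fr^2\leqslant Cp/N .
\]
The rank of $A-I$ is at most the number of good cells plus the number of nodes in bad cells, which is at most $Cp/N$.

By Lemma \ref{innovation}, $|F_{iz}|\leqslant Q_{iz}$ if $i$ is faint, and $|F_{iz}|\leqslant4N^4\sum_{x\in Z}Q_{xz}$ if $i$ lies in a cell $Z$. Thus $F$ has range $Ck$, and its absolute row and column sums are at most $CN^5k$. Hence $\|F\|\leqslant CN^{150}$. Lemma \ref{inverse} with $\varepsilon=1/N$ now gives $D(r)\leqslant CN^{-1/2}$ for $r\geqslant CN^{446}$. Choosing $N$ as large as this allows proves the theorem. \qed

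\section{Proofs of Theorems \ref{tree} and \ref{estimation}}

Let $\xi_i=\sum_j\Theta_{ij}X^j$. Both theorems follow from the next lemma, in which we keep the notation of Section \ref{prooflocal}.

\begin{lemma}\label{rows}
There is a constant $\gamma\in(0,1)$ with the following property. Let $\eta=N^{-\gamma/8}$ and $r\geqslant k+(\Delta+1)N$. Let $\V'$ be the set of nodes $i$ outside the bad cells for which $B(i,r)$ induces a block graph. Then there are vectors $\theta_i^*$ and $\theta_i^+$, for $i\in\V'$, such that
\begin{enumerate}[label=(\arabic*)]
\item $\sum_{i\in\V'}E(\xi_i-\theta_i^{*\top}X)^2\leqslant C\eta p$,
\item $\|\theta_i^*\|_1\leqslant C/\eta$ and $\|\theta_i^*-\theta_i^+\|^2\leqslant C\eta$,
\item $\theta_i^+$ is supported on $\Nb_i$, and if $B(i,r)$ induces a tree, then $\theta^+_{ij}\leqslant-\frac12\sinh2\beta_{ij}$ for each neighbor $j$ of $i$.
\end{enumerate}
\end{lemma}

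\begin{proof}
Let $Z$ be a good cell or a single faint node, and suppose it meets $\V'$. Then $B=B(Z,k)$ induces a block graph. Let $\mathcal F$ be the $\sigma$-field generated by $X^{\V\setminus B}$, and let $u_j=E(X^j\mid\mathcal F)$. Let $\nu$ be the law on $B$ of the model with field $h$, given that all nodes outside $B$ equal $1$, and let $\mu_j^+$ be its means. Given $\mathcal F$, both $X^B$ and $-X^B$ are stochastically dominated by $\nu$. In particular $|u_j|\leqslant\mu_j^+$.

\medskip\noindent\emph{Step 1: the boundary has little effect in a field.} For $j\in B(Z,1)$,
\begin{equation}\label{plus}
0\leqslant\mu_j^+-\mu_j\leqslant\frac{\Delta b}{hk}=\frac{\Delta b}N .
\end{equation}
To see this, fix $1\leqslant l\leqslant k$. Setting all nodes outside $B(Z,l)$ to $1$ gives $X^j$ a mean of at least $\mu_j^+$. By Griffiths' inequalities, that mean is at most the mean in the model on $\V$ with an extra field $\Delta b$ on the nodes at distance $l$ from $Z$. The GHS inequality then gives
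\[
\mu_j^+-\mu_j\leqslant\Delta b\sum_{y:\ \dist(y,Z)=l}\cov_h(X^j,X^y).
\]
Averaging over $l$ proves \eqref{plus}.

\medskip\noindent\emph{Step 2: correlations in a good cell.} Suppose $Z$ is a good cell. Write $G_s(x,y)=E_s(X^xX^y)$. For an edge $e=xy$ and any node $z$, we have the inequality of \cite{lebowitz1977},
\[
|G_0(z,x)G_h(z,y)-G_0(z,y)G_h(z,x)|=\big|E[\tau_z(\tau_x-\tau_y)\tilde X^x\tilde X^y]\big|\leqslant\delta(e),
\]
which follows from \eqref{marked} because $E(\tilde X^x\tilde X^y\mid\tau)\geqslant0$. Griffiths' inequalities give, for adjacent $x$ and $y$ in $B$,
\begin{equation}\label{harnack}
\mu_y\geqslant\mu_x\tanh a,\qquad \mu_y^+\geqslant\mu_x^+\tanh a .
\end{equation}
They also give $G_h(z,y)\geqslant\mu_z\mu_y\geqslant cN^{-4}$ for $z\in Z$ and $y\in B(Z,1)$. Thus the ratio $G_0(z,\cdot)/G_h(z,\cdot)$, which equals one at $z$, changes by at most $CN^8\delta(e)$ across each edge $e$ meeting $Z$. Summing along a path and using \eqref{plus}, we obtain
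\begin{equation}\label{chain}
G_0(z,j)\geqslant G_h(z,j)-CN^{-2}\geqslant\mu_z^+\mu_j^+-C/N,\qquad z\in Z,\ j\in B(Z,1).
\end{equation}

Let $\bar X$, $\bar u$ and $\bar\mu$ be the averages of $X^z$, $u_z$ and $\mu_z^+$ over $Z$. In a block graph, each interior node of a shortest path separates the two parts of the path. Given $\mathcal F$, the spins along such a path in $B$ form a binary Markov chain, so their correlations multiply. By Lemma \ref{lower}, each factor is at most $1-c_0$. Therefore $\var(\bar X\mid\mathcal F)\leqslant\Delta^{l+1}/N+(1-c_0)^l$ for every $l$. Taking $l=\lfloor\frac12\log_\Delta N\rfloor$ gives a constant $\gamma\in(0,1)$ with
\begin{equation}\label{average}
\var(\bar X\mid\mathcal F)\leqslant CN^{-\gamma}=C\eta^8 .
\end{equation}
By \eqref{chain} and \eqref{average}, for $j\in B(Z,1)$,
\begin{equation}\label{product}
E(u_j\bar u)=E(X^j\bar X)-E\cov(X^j,\bar X\mid\mathcal F)\geqslant\mu_j^+\bar\mu-C\eta^4 .
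\end{equation}

\medskip\noindent\emph{Step 3: the exterior determines only a sign.} We construct an $\mathcal F$-measurable sign $\varsigma$ and a linear function $\ell$ of $X$ such that
\begin{equation}\label{sign}
\sum_{i\in Z}\sum_{j\in\Nb_i}\Big\{E(\mu_j^+-\varsigma u_j)+E(u_j-\mu_j^+\ell)^2\Big\}\leqslant C\eta|Z| .
\end{equation}
If $Z$ is a faint node, or a good cell with $\bar\mu<\eta$, take $\varsigma=1$ and $\ell=0$. Each summand is at most $3\mu_j^+$, so \eqref{sign} follows from \eqref{faint}, \eqref{plus} and \eqref{harnack}.

Otherwise, let $\varsigma$ be the sign of $\bar u$, with $\varsigma=1$ if $\bar u=0$, and let $\ell=\bar X/\bar\mu$. Since $|u_j|\leqslant\mu_j^+$ and $|\bar u|\leqslant\bar\mu$, checking the two signs of $\varsigma u_j$ shows that
\[
0\leqslant\bar\mu(\mu_j^+-\varsigma u_j)\leqslant2(\mu_j^+\bar\mu-u_j\bar u).
\]
Hence \eqref{product} gives $E(\mu_j^+-\varsigma u_j)\leqslant C\eta^3$, and so $E(u_j-\varsigma\mu_j^+)^2\leqslant C\eta^3$. Together with \eqref{average}, this yields $E(\bar X-\varsigma\bar\mu)^2\leqslant C\eta^3$ and $E(\ell-\varsigma)^2\leqslant C\eta$. This proves \eqref{sign}.

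\medskip\noindent\emph{Step 4: the rows of the precision matrix.} For $i\in Z$, let $\theta_i^+$ be the $i$-th row of the inverse covariance matrix of $\nu$. By Lemma \ref{block} it is supported on $\Nb_i$. Define $\theta_i^*$ by
\[
\theta_i^{*\top}X=\sum_{j\in\Nb_i}\theta^+_{ij}(X^j-\mu_j^+\ell).
\]
The coefficient vector of $\ell$ has $\ell_1$-norm at most $1/\eta$ and squared Euclidean norm at most $1/(\eta^2N)\leqslant\eta$. This gives (2).

Given $\mathcal F$, a monotone coupling shows that the laws of $\varsigma X$ and of $\nu$, restricted to $\Nb_i$, differ in total variation by at most $\sum_{j\in\Nb_i}(\mu_j^+-\varsigma u_j)$. The sign $\varsigma$ does not affect conditional covariances. By Lemmas \ref{lower} and \ref{block}, the $i$-th row of $H$ is therefore within $C\sum_{j\in\Nb_i}(\mu_j^+-\varsigma u_j)$ of $\theta_i^+$. Since
\[
g_i-\theta_i^{*\top}X=\sum_{j\in\Nb_i}(H_{ij}-\theta^+_{ij})(X^j-u_j)-\sum_{j\in\Nb_i}\theta^+_{ij}(u_j-\mu_j^+\ell),
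\]
\eqref{sign} gives $\sum_{i\in Z}E(g_i-\theta_i^{*\top}X)^2\leqslant C\eta|Z|$. As $Pg_i=\xi_i$ and $P$ is a contraction, summing over $Z$ proves (1).

If $B$ induces a tree, the law of $(X^i,X^j)$ under $\nu$ is proportional to $\exp(\beta_{ij}xy+\lambda x+\lambda'y)$, where $\lambda,\lambda'\geqslant0$ by Griffiths' inequalities. Inverting its covariance matrix and using Lemma \ref{block}, we get
\[
-\theta^+_{ij}=\frac{\sinh2\beta_{ij}}2\cdot\frac{1+\tanh\beta_{ij}\tanh\lambda\tanh\lambda'}{1-\tanh\beta_{ij}\tanh\lambda\tanh\lambda'}\geqslant\frac{\sinh2\beta_{ij}}2 .
\]
This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tree}]
Given a large $r$, take the largest $N$ allowed in Lemma \ref{rows}, so that $\eta\leqslant Cr^{-c}$. By \eqref{coef} and the lemma, $\sum_{i\in\V'}\sum_j(\Theta_{ij}-\theta^+_{ij})^2\leqslant C\eta p$. At most $(C/N+\kappa(r))p$ nodes lie outside $\V'$, and each contributes at most $C$. This proves (1). For (2), discard in addition the $\kappa_0(r)p$ nodes whose balls are not trees.
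\end{proof}

\begin{proof}[Proof of Theorem \ref{estimation}]
We use the standard risk comparison for $\ell_1$-constrained regression \citep{greenshtein2004}. By Hoeffding's inequality, with probability at least $1-1/p$ every entry of $\hat\Sigma-\Sigma$ is at most $t=\sqrt{6\log(p)/n}$ in absolute value. On the constraint set in \eqref{estimator}, the objective is then within $tr^2/2$ of
\[
\frac12\theta^\top\Sigma\theta-\theta_i=\frac12\mathcal R_i(\theta)-\frac12\Theta_{ii},\qquad \mathcal R_i(\theta)=E(\theta^\top X-\xi_i)^2 .
\]
So for every $\theta$ with $\|\theta\|_1\leqslant r$, Lemma \ref{lower} gives
\[
c_0\sum_j(\hat\Theta_{ij}-\Theta_{ij})^2\leqslant\mathcal R_i(\theta)+2tr^2 .
\]
For large $r$ we have $C/\eta\leqslant r$, and we take $\theta=\theta_i^*$ for $i\in\V'$. In all other cases we take $\theta=0$, for which $\mathcal R_i(0)=\Theta_{ii}\leqslant C$. Summing over $i$ proves (1).

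If $ij\in\hat\Ed\setminus\Ed$, then $|\hat\Theta_{ij}|\geqslant a/2$. If $ij\in\Ed\setminus\hat\Ed$, then $\hat\Theta_{ij}+\frac12\sinh2\beta_{ij}\geqslant a/2$. Thus (2) follows from (1) and Theorem \ref{tree}.
\end{proof}

\section{Proof of Theorem \ref{general}}

Let $\bar\chi_i=\sum_{j\in\Nb_i}\chi_j$, and let $\mathcal F_{i,l}$ be the $\sigma$-field generated by the variables outside $B(i,l)$. We first show that, for any function $g$ of $X^{\Nb_i}$ with $|g|\leqslant1$,
\begin{equation}\label{sphere}
\var E(g\mid\mathcal F_{i,r})\leqslant4\bar\chi_i/r .
\end{equation}
For $1\leqslant l\leqslant r$, the variable $g'=E(g\mid\mathcal F_{i,l})$ depends only on the nodes at distance $l+1$ from $i$. Let $S'$ be the sum of the variables at those nodes, and let $S=\sum_{j\in\Nb_i}X^j$. The functions $2S\pm g$ and $2S'\pm g'$ are increasing. As in \cite{newman1980}, association gives
\[
0\leqslant\cov(2S+g,2S'-g')+\cov(2S-g,2S'+g')=8\cov(S,S')-2\var(g').
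\]
The values of $\cov(S,S')$ sum over $l$ to at most $\bar\chi_i$, and $\var(g')$ decreases in $l$. This proves \eqref{sphere}.

For (2), apply Lemma \ref{block} with $B=B(i,r)$. By \eqref{sphere}, the conditional means and covariances of $Y_{\Nb_i}$ differ from the unconditional ones by at most $C\bar\chi_i/r$ in mean square. Let $H^0$ be the inverse of $\Sigma_{\Nb_i\Nb_i}$. By Lemma \ref{lower},
\[
E\Big\|g_i-\sum_{j\in\Nb_i}H^0_{ij}(Y_j-EY_j)\Big\|^2\leqslant C\bar\chi_i/r .
\]
Applying \eqref{coef} gives the bound for the $i$-th row. Summing over $i$ gives the bound on $D(1)$.

For (1), fix an integer $N$. If $\chi>N$, then $D(r)\leqslant C\leqslant C\chi/N$. Suppose that $\chi\leqslant N$. Put $k=N^2$ and $F_{ij}=E\cov(Y_i,Y_j\mid\mathcal F_{i,k})$. The matrix $F$ has range $k$. By association and the law of total covariance, $0\leqslant F\leqslant\Sigma$ entrywise. The $i$-th block row of $F\Theta$ consists of the coefficients of the projection of $Y_i-E(Y_i\mid\mathcal F_{i,k})$. So \eqref{coef} and \eqref{sphere} give $\|F\Theta-I\|_\Fr^2\leqslant Cp/N$.

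At most $p/N$ nodes have $\chi_i>N^2$. Replace their rows and columns in $F$ by zeros. This changes $F$ by a matrix of rank at most $2mp/N$, and leaves a matrix whose row and column sums are at most $N^2$. Lemma \ref{inverse} then gives $D(r)\leqslant CN^{-1/2}$ for $r\geqslant5N^7$. Since $\chi\geqslant c$ by Lemma \ref{lower}, in both cases $D(r)\leqslant C\chi N^{-1/2}$ for such $r$. This proves (1). \qed

\section{Proofs of Example \ref{grids} and Corollary \ref{iff}}

Consider an Ising model with two nonadjacent nodes $x$ and $y$. Let $\pi_x$ be the conditional mean of $X^x$ given all other variables, and let $\sigma_x^2=E(X^x-\pi_x)^2\leqslant1$. The residual $X^x-\pi_x$ is uncorrelated with $X^y-\pi_y$ and with every $X^z$, $z\neq x$. Its projection is thus $\sigma_x^2\sum_z\Theta_{xz}(X^z-EX^z)$. Writing $g^\perp=g-Eg-Pg$, we obtain
\begin{equation}\label{identity}
\sigma_x^2\sigma_y^2\,\Theta_{xy}=-E(\pi_x^\perp\pi_y^\perp).
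\end{equation}

\begin{proof}[Proof of Example \ref{grids}]
Let $U$ and $U'$ be the products of the spins at the three neighbors of $x$ and of $y$. Then $\pi_x^\perp=\lambda U^\perp$ and $\pi_y^\perp=\lambda U'^\perp$, where $\lambda=(\tanh3a-3\tanh a)/4\neq0$.

For large $b$, the Peierls argument shows that opposite corners of a grid have correlation at least $1/2$, for every $r$. At $a=0$ the grids are independent, so $U^\perp=U$, $U'^\perp=U'$ and $E(UU')\geqslant1/8$. Passing to $a>0$ multiplies the probability mass function by a factor between $e^{-12a}$ and $e^{12a}$. The squared distances of $U\pm U'$ from the affine functions change by at most the same factors. By polarization, $E(U^\perp U'^\perp)\geqslant1/16$ for small $a$, uniformly in $r$. Now \eqref{identity} gives $|\Theta_{xy}|\geqslant\lambda^2/16$, while $p=3(r+1)^2+2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
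Theorem \ref{general} shows that (1) implies (2). Conversely, suppose that $\kappa(r)$ is bounded away from zero along a subsequence, for some fixed $r$. A ball that is not a block graph contains a cycle through two nonadjacent nodes $x$ and $y$. Since the degree is bounded, we can choose a number proportional to $p$ of disjoint such cycles, each of length at most $\Delta^{r+1}$.

Define an Ising model as follows. On each chosen cycle, put field $1$ at $x$ and $y$, coupling $\alpha\in(0,1/2)$ on the four cycle edges at $x$ and $y$, and coupling $1$ on the other cycle edges. Set all other parameters to zero. Then $\chi$ is bounded.

Let $U$ and $U'$ be the products of the spins at the two cycle neighbors of $x$ and of $y$. We have $\pi_x^\perp=\lambda U^\perp$ and $\pi_y^\perp=\lambda U'^\perp$, where
\[
4\lambda=\tanh(1+2\alpha)+\tanh(1-2\alpha)-2\tanh1<0 .
\]
At $\alpha=0$, the two arcs between $x$ and $y$ are independent symmetric chains, so $E(U^\perp U'^\perp)=E(UU')>0$. By continuity and \eqref{identity}, $\Theta_{xy}\neq0$ for small $\alpha>0$. Only finitely many pairs of arc lengths occur, so one value of $\alpha$ gives a uniform lower bound on $|\Theta_{xy}|$. Hence $D(1)$ is bounded away from zero along the subsequence. By continuity, the zero couplings may be replaced by sufficiently small positive ones, so that the CI graph is exactly $\G$.
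\end{proof}

\end{document}
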